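# EXACT PHASE-ONLY BEAM SHAPING VIA CONVEX INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thin lens followed by propagation to the far field maps a wave $u$ on $\mathbb R^n$ to $\widehat{ue^{i\phi}}$. We ask how many lenses are needed to turn a beam of amplitude $f$ into a prescribed intensity $g$ with no error and no loss. It is shown that three lenses suffice whenever $f$ and $g$ are continuous almost everywhere and carry the same finite energy. The number three is optimal: two lenses cannot turn a Gaussian beam into any compactly supported target. Two do suffice if, in addition, $f$ or $g$ is bounded below by an inverse power. A single lens suffices at every large Fresnel number if $f$ and $\sqrt g$ are positive Lipschitz functions sharing a certain very slowly decaying tail. The phases are only measurable, and the lenses may have unbounded aperture.

**Short title** *Exact phase-only beam shaping*

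## 1. Introduction

The design of a lens which redistributes a given beam into a given pattern is a basic problem of diffractive optics. In the Fraunhofer approximation it asks for a real function $\phi$ such that
$$|\widehat{fe^{i\phi}}|^2=g. \tag{1}$$
Dobson [4] proved that the linearization of the left side is compact. He therefore replaced (1) by a regularized least-squares problem, which he solved by Newton's method. For his example with a Gaussian beam he knew of no exact solution. This paper concerns the question that precedes any minimization: when can the residual be made zero, and how many lenses does this take?

The standard design methods are approximate. They include the Gerchberg–Saxton iteration [7], stationary phase constructions [6,15], and optimal transport [16]. Equation (1) is well known to be unsolvable in general, for instance when $f$ and $g$ both have compact support [16].

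Systems of several lenses have been studied in discrete models. Morizur et al. [11] showed that finitely many phase masks realize any unitary map on $N$ pixels. López-Pastor, Lundeen and Marquardt [10] gave a construction with $6N+1$ masks for even $N$. In quantum computation, Nehoran, Slote and Yuen [13] obtain any finite unitary matrix from three phase layers, after an encoding into a much larger space. These results do not give exact solutions of the continuous design problem.

Our main result is that **three lenses solve the design problem exactly** for all almost everywhere continuous $f$ and $g$ of equal finite energy (Theorem 3.1). No condition is placed on the supports, the dimension or the Fresnel number. Three lenses are also necessary in the most familiar case, the conversion of a Gaussian beam into a flat top (Theorem 4.1).

Fewer lenses suffice when the data decay slowly. Two are enough if one of $f,g$ also has a lower bound $c(1+|x|)^{-s}$ (Theorem 4.2). Equation (1) itself is solvable at all large Fresnel numbers if $f$ and $\sqrt g$ are positive and Lipschitz, and $f^2$ and $g$ are both asymptotic to $c|x|^{-n}(\log|x|)^{-1-\gamma}$ with $\gamma$ small (Theorem 5.1). This tail condition is restrictive, but it leaves the shapes of $f$ and $g$ free on any bounded set. We know of no earlier existence theorem for (1) with that freedom.

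All of these are statements about the scalar model. We claim no bound on the aperture or the feature size of the lenses, and we offer no numerical algorithm.

The existence proofs use convex integration. We replace the equations by inequalities and then add rapid oscillations until no slack remains. This idea is due to Nash [12] and Kuiper [9], and our use of subsolutions follows De Lellis and Székelyhidi [3]. Aleksandrov [2] built inner functions in a similar way. Our oscillations are chirps, whose nearly flat spectra underlie both [15] and Kahane's ultraflat polynomials [8]. The difficulty particular to this problem is that pointwise inequalities must hold on both sides of a Fourier transform. With three lenses, the majorants also have zeros, and each step may create new ones.

Section 2 sets up the problem and the oscillations. Sections 3, 4 and 5 treat three lenses, two lenses and one lens. Two technical lemmas are proved in the Appendix.

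## 2. The design problem

We write $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$, extended to $L^2(\mathbb R^n)$, $n\ge1$. The $L^2$ norm is $\|\cdot\|$, the Schwartz space is $\mathcal S$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Cubes have sides parallel to the axes, and $I=(-\frac12,\frac12)^n$.

Throughout, $f,g\ge0$ and $\int f^2=\int g=1$. Put $L_\phi u=\widehat{ue^{i\phi}}$. We say that *$k$ lenses shape $f$ into $g$* if there are real measurable $\phi_1,\dots,\phi_k$ with
$$|L_{\phi_k}\cdots L_{\phi_1}f|^2=g\quad\text{a.e.}$$

Let $b(x)=\sqrt{g(-x)}$. Functions of equal modulus differ by a measurable phase, and the square of the Fourier transform is the reflection. Hence three lenses suffice exactly when there are $p,w,q\in L^2$ with
$$|p|=f,\qquad |w|=|\hat p|,\qquad|\hat w|=|\hat q|,\qquad|q|=b. \tag{2}$$
Two lenses suffice exactly when there are $p,q\in L^2$ with
$$|p|=f,\qquad|\hat p|=|\hat q|,\qquad|q|=b. \tag{3}$$

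A function which is continuous almost everywhere agrees almost everywhere with its lower semicontinuous envelope. For such data we may therefore take $f$ and $b$ to be lower semicontinuous.

A *profile* is a function $a\in C_c^\infty(I)$ with $0\le a\le1$. Take a cube $K=y+\ell I$, called the *cell*, and a cube $K'=\zeta+kI$, called the *band*, with $N=k\ell\ge1$. The associated *chirp* is
$$\alpha(x)=\ell^{-n/2}a\Big(\frac{x-y}{\ell}\Big)\exp\Big(2\pi i\zeta\cdot(x-y)+\frac{i\pi k|x-y|^2}{\ell}\Big).$$
By Lemma A.1,
$$\hat\alpha(\xi)=k^{-n/2}e^{i\theta(\xi)}a_N\Big(\frac{\xi-\zeta}{k}\Big),\qquad \widehat{a_N}(s)=e^{-i\pi|s|^2/N}\hat a(s), \tag{4}$$
where $\theta$ is a real quadratic polynomial independent of $a$, and
$$|a_N(z)-a(z)|\le C_nN^{-1}\|a\|_{C^{2n+3}}\langle z\rangle^{-n}. \tag{5}$$

The associated *grating* is the real function $\Gamma=\alpha+\bar\alpha$. It is supported in $K$ and bounded by $2|K|^{-1/2}$. Its transform is concentrated on $\pm K'$. If these two cubes are disjoint, then (5) gives $\|\Gamma\|^2=2\|a\|^2+O(1/N)$ for fixed $a$.

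A grating will always be added at right angles to the existing field. If $|\omega|=1$, $\operatorname{Re}(\bar\omega v(y))=0$ and $-s\le t\le s$, then
$$|v(x)+\omega t|^2\le|v(x)|^2+2s|v(x)-v(y)|+s^2. \tag{6}$$

**LEMMA 2.1.** *Let $v$ be continuous, let $h\in L^2$ be lower semicontinuous, and suppose $|v|\le h$. Let $0<\mu<\frac12(\|h\|^2-\|v\|^2)$. For every large integer $M$ there are cubes $K_1,\dots,K_M$ with disjoint closures and unimodular numbers $\omega_j$ such that, with $m=\mu/2M$,*
$$|v(x)+\omega_jt|<h(x)\qquad\text{for }x\in\overline{K_j},\ t\in\mathbb R,\ |t|\le2(m/|K_j|)^{1/2}.$$

*Proof.* The slack $\sigma=h^2-|v|^2$ is lower semicontinuous. So there are finitely many nonoverlapping closed cubes $D_i$ and numbers $s_i>0$ such that $s_i^2<\min_{D_i}\sigma$ and $\sum s_i^2|D_i|>2\mu$. After subdividing these cubes, (6) provides unimodular $\omega_i$ with $|v+\omega_it|<h$ on $D_i$ for $|t|\le s_i$.

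Pack $D_i$ with disjoint closed cubes of volume $4m/s_i^2$. As $M\to\infty$, their total number is $(1-o(1))\sum s_i^2|D_i|/4m$, which exceeds $M$. □

**LEMMA 2.2.** *A bounded sequence $X_j$ in a Hilbert space converges if $|\langle X_{j+1}-X_j,X_i\rangle|\le2^{-j}$ for all $i\le j$.*

*Proof.* For $l>i$ we have $0\le\|X_l-X_i\|^2\le\|X_l\|^2-\|X_i\|^2+2^{2-i}$. This shows first that the norms converge, and then that the sequence is Cauchy. □

In Sections 3 and 4 the cells are fixed and the bands depend on a parameter $\tau\to\infty$. A family $v_\tau$ is *negligible on* $E_\tau$ if
$$\sup_{E_\tau}\langle x\rangle^j|\partial^\kappa v_\tau|=O(\tau^{-j})$$
for every $j$ and every multi-index $\kappa$. It is *negligible* if this holds with $E_\tau=\mathbb R^n$. The Fourier transform preserves negligible families.

The *standard bands* are $\zeta_j+\tau I$, where $\zeta_j=(3j\tau,0,\dots,0)$ and $1\le j\le M$. We use two profiles $a,a'$, with $a'=1$ on a closed cube $J\subset I$ whose interior contains $\operatorname{supp}a$. Put
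$$B=\bigcup_j\pm(\zeta_j+\tau I),\qquad B_0=\bigcup_j\pm(\zeta_j+\tau J).$$
By Lemma A.1, the transform of the $j$th chirp is negligible outside $\zeta_j+\tau J$ if its profile is $a$, and outside $\zeta_j+\tau I$ if its profile is $a'$. The chirps tend weakly to zero. A fixed Schwartz function is negligible on $B$.

## 3. Exact solution with three lenses

**THEOREM 3.1.** *If $f$ and $g$ are continuous almost everywhere, then three lenses shape $f$ into $g$.*

Call a continuous, compactly supported function $p$ *admissible* if $\langle\xi\rangle^{n+1}|\hat p(\xi)|$ lies between two positive constants outside some ball. Adding a function in $C_c^\infty$ preserves this property. Since $\hat p$ is real analytic, its zero set is then a compact null set.

A *subsolution* is a triple $(p,w,q)$, with $p,q$ admissible and $w\in\mathcal S$, such that
$$|p|\le f,\qquad|w|<|\hat p|\ \text{ on }\operatorname{supp}w,\qquad|\hat w|<|\hat q|\ \text{ on }\operatorname{supp}\hat w,\qquad|q|\le b. \tag{7}$$
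Supports are closed, so $w$ vanishes near the zeros of $\hat p$. Outside any open neighborhood of those zeros,
$$|\hat p(x)|-|w(x)|\ge c\langle x\rangle^{-n-1} \tag{8}$$
for some $c>0$. The same holds for $\hat q$ and $\hat w$.

The *energies* of a subsolution are $P=\|p\|^2$, $W=\|w\|^2$ and $Q=\|q\|^2$. They satisfy $W<P\le1$ and $W<Q\le1$. The two ends play symmetric roles, because $(q,\hat w,p(-\,\cdot))$ is a subsolution for the amplitudes $b$ and $f(-\,\cdot)$.

Subsolutions exist. Let $\rho\in C_c^\infty$ be real, even and nonzero, and put $\rho_0=e^{-|x|}(\rho*\rho)$. Then $\hat\rho_0$ is a positive multiple of $(1+4\pi^2|\xi|^2)^{-(n+1)/2}*\hat\rho^{\,2}$, so $\rho_0$ is admissible. By lower semicontinuity, each of $f,b$ has a positive lower bound on some ball. If $\rho$ has small support, we may take $w=0$ and let $p,q$ be small multiples of translates of $\rho_0$.

**LEMMA 3.2.** *Let $(p,w,q)$ be a subsolution, let $\epsilon>0$, and suppose that*
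$$0<\mu<\tfrac12(P-W),\qquad\mu<\nu<\tfrac12(1-Q).$$
*For large $\tau$ there are subsolutions $(p,w_\tau,q_\tau)$ whose energies are within $\epsilon$ of $(P,W+\mu,Q+\nu)$, and which converge weakly to $(p,w,q)$ as $\tau\to\infty$.*

*Proof.* **Step 1: matching gratings.** Apply Lemma 2.1 to $(w,|\hat p|,\mu)$ and to $(q,b,\nu)$, with the same $M$. This gives two families of cells, numbers $\omega_j,\omega_j'$, and $m=\mu/2M<m'=\nu/2M$. Using the standard bands, form gratings $\Gamma_j$ with profile $a$ on the first family and $\Gamma_j'$ with profile $a'$ on the second. Put
$$w'=\sqrt m\sum_j\omega_j\Gamma_j,\qquad q'=\sqrt{m'}\sum_j\omega_j'\Gamma_j'.$$

Fix $t_0\in(0,1)$ with $t_0^2m'>m$. Set $v=w+w'$ and $q_\tau=q+tq'$, where $t=t(\tau)\in[t_0,1]$ is chosen below. Then $q_\tau$ is admissible and $|q_\tau|\le b$. Since $|\hat q|=O(\tau^{-n-1})$ on $B$, formulas (4) and (5) give
$$|\hat v|\le\tau^{-n/2}(\sqrt m+o(1)),\qquad|\hat q_\tau|\ge\tau^{-n/2}(t_0\sqrt{m'}-o(1))\qquad\text{on }B_0. \tag{9}$$

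**Step 2: the new zeros.** The function $\hat q_\tau$ may vanish in $B\setminus B_0$. Put $\delta=\tau^{-2n-2}$. On $B$ we have $|\hat q|\ge c\tau^{-n-1}$. So if $\xi\in B$ and $|\hat q(\xi)+t\hat q'(\xi)|\le2\delta$ for some $t\in[t_0,1]$, then $|\hat q'(\xi)|\ge\frac c2\tau^{-n-1}$. The set of such $t$ therefore has length $O(\tau^{-n-1})$.

As $|B|=O(\tau^n)$, Fubini's theorem lets us choose $t$ so that
$$\big|\{\xi\in B:|\hat q_\tau(\xi)|\le2\delta\}\big|=O(1/\tau).$$

Let $\Phi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define $\chi=\Phi(|\hat q_\tau|^2/\delta^2)$ on $B$, and $\chi=0$ elsewhere. On $\partial B$ the function $\hat q'$ is negligible, so $|\hat q_\tau|>2\delta$ there. Hence $\chi\in C_c^\infty(B)$.

The support of $\chi$ has measure $O(1/\tau)$, and by (9) it misses $B_0$. The functions $q_\tau$ are uniformly bounded and have a common compact support. Each derivative of $\chi$ is therefore bounded by a power of $\tau$.

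**Step 3: correction.** The zero set of $\hat p$ misses $\operatorname{supp}w$ and the closures of the cells of $w'$. Choose a fixed cutoff $\chi_1$, equal to $1$ on an open neighborhood $U_1$ of this zero set, whose support misses those sets and has measure at most $\frac14$.

Likewise choose a fixed cutoff $\chi_0$, equal to $1$ on an open neighborhood $U_2$ of the zeros of $\hat q$, whose support misses $\operatorname{supp}\hat w$ and has measure at most $\frac14$. For large $\tau$ the supports of $\chi_0$ and $\chi$ are disjoint. Put $\chi_2=\chi_0+\chi$.

Now $\chi_1v=0$, and $\chi_2\hat v=\chi\hat w+\chi_2\hat w'$ is negligible. Lemma A.2 gives a negligible $r$ such that $w_\tau=v-r$ vanishes on $U_1$ and $\hat w_\tau$ vanishes on the open set
$$U=U_2\cup\{\xi\in B:|\hat q_\tau(\xi)|<\delta\}.$$

**Step 4: verification.** Outside $U_1$, we have $|\hat p|-|v|\ge c\langle x\rangle^{-n-1}$ with $c$ independent of $\tau$. This follows from Lemma 2.1 and compactness on the cells, and from (8) elsewhere. Thus $|w_\tau|<|\hat p|$ outside $U_1$ for large $\tau$.

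For $\xi\notin U$ and large $\tau$ we have $|\hat w_\tau(\xi)|<|\hat q_\tau(\xi)|$, for the following reasons.

- If $\xi\notin B$, then $\hat w'$, $\hat q'$ and $\hat r$ are negligible, and (8) applies to $\hat q,\hat w$.
- If $\xi\in B_0$, then (9) applies.
- If $\xi\in B\setminus B_0$, then $\hat w_\tau$ is negligible while $|\hat q_\tau|\ge\delta$.

So $(p,w_\tau,q_\tau)$ is a subsolution. The gratings tend weakly to zero, which gives the weak convergence and also
$$\|w_\tau\|^2=W+\mu\|a\|^2+o(1),\qquad\|q_\tau\|^2=Q+t^2\nu\|a'\|^2+o(1).$$
It remains to take $\|a\|$ and $t_0$ close to $1$ at the outset. □

*Proof of Theorem 3.1.* Call a subsolution *balanced* if $P+Q<1+W$. The initial subsolution is balanced if $p$ and $q$ are small. A balanced subsolution has $P,Q<1$.

Given a balanced subsolution and $\eta>0$, choose first $Q'$ and then $W'$ so that
$$\max(Q+P-W,\,1-\eta)<Q'<1,$$
$$\max(W,\,P-\eta,\,P+Q'-1)<W'<P.$$
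Then $0<W'-W<Q'-Q$. Divide the segment from $(W,Q)$ to $(W',Q')$ into equal steps $(\mu,\nu)$ with $\mu<\frac14(P-W')$ and $\nu<\frac14(1-Q')$.

Lemma 3.2, with $\epsilon$ small, applies at each of these finitely many steps. We arrive at a balanced subsolution with the same $P$, with $Q>1-\eta$, and with $W>P-\eta$. Repeating the procedure with the two ends exchanged gives a balanced subsolution with $W>1-2\eta$.

Do this for a sequence $\eta\to0$, and list all the subsolutions produced as $X_j\in(L^2)^3$. By the weak convergence in Lemma 3.2, each $\tau$ can be taken so large that the hypothesis of Lemma 2.2 holds. The limit $(p,w,q)$ satisfies $\|w\|=1$ and, almost everywhere,
$$|p|\le f,\qquad|w|\le|\hat p|,\qquad|\hat w|\le|\hat q|,\qquad|q|\le b.$$
By Plancherel's theorem, both sides of each inequality have norm $1$. All four are therefore equalities, which is (2). □

Fresnel propagation over a nonzero distance is a Fourier transform composed with a dilation and two quadratic phases. The phases can be absorbed into the lenses and the dilations into $g$. So Theorem 3.1, like both theorems of the next section, holds for any prescribed distances and focal lengths. A fourth mask in the target plane prescribes the output phase as well.

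## 4. Two lenses

We first show that Theorem 3.1 is sharp. The proof uses the zero-flipping argument of Akutowicz [1] and Walther [17].

**THEOREM 4.1.** *Suppose that $0<f(x)\le Ce^{-c|x|^2}$ a.e. for some $c>0$, and that $g$ has compact support. Then neither one lens nor two lenses shape $f$ into $g$.*

*Proof.* One lens is impossible because $L_\phi f$ is entire. Suppose that (3) holds, with $q$ supported in $[-L,L]^n$.

Let $p_1(x_1,\xi')$ be the transform of $p$ in the last $n-1$ variables. For almost every $x_1$ it is a nonzero real analytic function of $\xi'$. By Fubini's theorem we can fix $\xi'$ so that $p_1(\cdot,\xi')\ne0$ almost everywhere. Call this function of one variable $p_1$. It has Gaussian decay. If $n=1$, take $p_1=p$.

The function $X(z)=\hat p(z,\xi')$ is entire of order at most two. The function $Y(z)=\hat q(z,\xi')$ is the transform of an $L^2$ function supported in $[-L,L]$. With $X^*(z)=\overline{X(\bar z)}$, we have $XX^*=YY^*$.

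Both $e^{2\pi iLz}Y$ and $e^{2\pi iLz}Y^*$ lie in the Hardy space $H^2$ of the upper half-plane. Hence the zeros of $X$ and of $Y$ in that half-plane define Blaschke products $B_X$ and $B_Y$, which are meromorphic in $\mathbb C$. Put $Z=YB_X/B_Y$.

The identity $XX^*=YY^*$ shows that $Z$ is entire and has the same zeros as $X$, with multiplicity. Also $Z^*=Y^*B_Y/B_X$. Thus $e^{2\pi iLz}Z$ and $e^{2\pi iLz}Z^*$ belong to $H^2$. By the Paley–Wiener theorem, $Z=\hat h$ for a nonzero $h$ supported in $[-L,L]$.

The quotient $X/Z$ is unimodular on $\mathbb R$. Hadamard's factorization theorem now gives $X=e^{i(c_2z^2+c_1z+c_0)}Z$ with real $c_j$.

If $c_2=0$, then $p_1$ has compact support, a contradiction. If $c_2\ne0$, then $h$ is the convolution of a translate of $p_1$ with an imaginary Gaussian. Since $p_1$ has Gaussian decay, $h$ is entire, which is again a contradiction. □

The obstruction disappears when either amplitude has a weak pedestal.

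**THEOREM 4.2.** *Let $f$ and $g$ be continuous almost everywhere. If one of them is bounded below by $c\langle x\rangle^{-s}$ for some $c,s>0$, then two lenses shape $f$ into $g$.*

*Proof.* By the symmetry of (3), we may assume $b\ge c\langle x\rangle^{-s}$. Consider pairs $(p,q)$ such that

- $p\in C_c^\infty$ and $|p|\le f$;
- $\hat q=e^{i\psi}\hat p$ for a real $\psi\in C_c^\infty$;
- $|q|<b$ everywhere.

The pair $(0,0)$ is one example.

Given such a pair, put $\mu=\frac13(1-\|p\|^2)$. Apply Lemma 2.1 to $(p,f,\mu)$ and $(q,b,\mu)$ with the same $M$. Form sums of gratings $p'$ and $q'$ as in Lemma 3.2, now both with profile $a$. Then $|p+p'|\le f$ and $b-|q+q'|\ge c'\langle x\rangle^{-s}$, with $c'>0$ independent of $\tau$.

By (4), corresponding chirps in $p'$ and $q'$ have transforms
$$\sqrt m\,\tau^{-n/2}e^{i\theta}a_N(z)\qquad\text{and}\qquad\sqrt m\,\tau^{-n/2}e^{i\theta'}a_{N'}(z).$$
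Here $z=(\xi-\zeta_j)/\tau$, and the unimodular coefficients have been absorbed into $\theta,\theta'$. Define $\psi_\tau$ by adding $a'(z)(\theta'-\theta)$ to $\psi$ on each band, and the analogous term on each reflected band. Put $p_\tau=p+p'$ and $\hat q_\tau=e^{i\psi_\tau}\hat p_\tau$.

Up to a negligible term, $q_\tau=q+q''$. Here $q''$ is obtained from $q'$ by replacing each profile $a$ by the Schwartz function $\tilde a$ with $\tilde a_{N'}=a_N$. By (4), $\tilde a-a=O(1/\tau)$ in $\mathcal S$. Hence $|q''-q'|\le C\tau^{-1}\langle x\rangle^{-s}$, and $|q_\tau|<b$ for large $\tau$.

The new pairs converge weakly to $(p,q)$, and $\|p_\tau\|^2\to\|p\|^2+\mu\|a\|^2$. Iterate this step, choosing each $\tau$ so that Lemma 2.2 applies. The limit satisfies $|p|\le f$, $|q|\le b$, $|\hat p|=|\hat q|$ and $\|p\|=1$. This gives (3). □

## 5. A single lens

With one lens there is no intermediate plane whose intensity we can choose. The bands must instead be placed in the tails of the data, and we need quantitative control of their positions. The parameter $\beta$ below is the Fresnel number.

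**THEOREM 5.1.** *There is $\gamma_0=\gamma_0(n)\in(0,1)$ with the following property. Let $f$ and $\sqrt g$ be positive Lipschitz functions. Suppose that, for some $c>0$ and $0<\gamma<\gamma_0$,*
$$f(x)^2\sim g(x)\sim c|x|^{-n}(\log|x|)^{-1-\gamma}\qquad\text{as }|x|\to\infty.$$
*Then for every sufficiently large $\beta$ there is a real measurable $\phi$ with*
$$|\widehat{fe^{i\phi}}(\xi)|^2=\beta^{-n}g(\xi/\beta)\quad\text{a.e.}$$

Put $\lambda=\sqrt\beta$, $h_1(x)=\lambda^{-n/2}f(x/\lambda)$ and $h_2(\xi)=\lambda^{-n/2}\sqrt{g(\xi/\lambda)}$. After a dilation, the problem is to find $u$ with $|u|=h_1$ and $|\hat u|=h_2$. For large $\lambda$, the functions $h_i$ and their Lipschitz constants are at most $1$.

The integral of $h_i^2$ over $|x|>\lambda R$ is asymptotic to
$$T(R)=c\,|S^{n-1}|\,\gamma^{-1}(\log R)^{-\gamma}.$$
Positivity and the tail condition also give
$$h_i(\zeta)\le Ch_i(\xi)\Big\langle\frac{\xi-\zeta}{k}\Big\rangle^n\qquad\text{whenever }0<k\le\lambda+|\zeta|. \tag{10}$$

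We say that $u\in\mathcal S$ *has level $R$* if
$$|u|\le h_1,\qquad|\hat u|\le h_2,\qquad1-\|u\|^2\le\tfrac54T(R),$$
and
$$\langle x\rangle^n|u|+|\nabla u|\le R,\qquad\langle\xi\rangle^n|\hat u|+|\nabla\hat u|\le R. \tag{11}$$
All exponents below depend only on $n$. The meaning of "large $\lambda$" may depend on $f$ and $g$.

**LEMMA 5.2.** *There is $C_0=C_0(n)\ge1$ such that, for small $\gamma_0$ and large $\lambda$, some $u$ has level $\lambda^{C_0}$.*

*Proof.* Let $\epsilon=\lambda^{-\kappa}$, with $\kappa=\kappa(n)>0$ small, and put $m=\epsilon^{n(n+5)}$. Cover the ball $|x|\le1/\epsilon$ by a grid of side $\epsilon^{n+2}$. On each grid cube the minimum $s$ of $f$ is at least $\epsilon^n$, and $f\le(1+\epsilon)s$.

Pack each grid cube with cubes of volume $m/s^2$. These cover all but a fraction $O(\epsilon)$ of it. Do the same for $\sqrt g$, discard surplus cubes, and dilate by $\lambda$. We obtain $M\le1/m$ disjoint cells $K_j$ and $M$ disjoint bands $K_j'$ such that
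$$\frac m{|K_j|}\le h_1^2\ \text{ on }K_j,\qquad\frac m{|K_j'|}\le h_2^2\ \text{ on }K_j',\qquad mM\ge1-(1+o(1))T(1/\epsilon).$$
Their sides lie between $\lambda\epsilon^{n+6}$ and $\lambda$.

Choose a profile with $\|a\|^2\ge1-\epsilon$ and $\|a\|_{C^{2n+3}}\le C\epsilon^{-2n-3}$. Let $v=\sqrt m\sum\alpha_j$ be the sum of the corresponding chirps. Then $|v|\le h_1$. By (5) and (10),
$$|\hat v|\le\big(1+CM\lambda^{-2}\epsilon^{-4n-15}\big)h_2\le(1+\epsilon)h_2$$
if $\kappa$ is small.

Put $u=v/(1+\epsilon)$. The number of chirps, their positions, their sides and the reciprocals of their sides are bounded by fixed powers of $\lambda$. So (11) holds with $R=\lambda^{C_0}$ for some $C_0(n)$. Finally,
$$1-\|u\|^2\le(1+o(1))T(\lambda^\kappa)=(1+o(1))(C_0/\kappa)^\gamma T(\lambda^{C_0}),$$
and $(C_0/\kappa)^\gamma<\frac54$ if $\gamma_0$ is small. □

**LEMMA 5.3.** *There is $C_1=C_1(n)>1$ with the following property, for small $\gamma_0$ and large $\lambda$. If some $u$ has level $R\ge\lambda$, then some function has level $R^{C_1}$.*

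*Proof.* Write $T=T(R)$. After multiplying $u$ by a constant at most $1$, we may assume $1-\|u\|^2=\frac54T$. Set
$$E=2n+2+n(2n+3),\qquad A=3E+2,\qquad L=(3nA)^3,\qquad C_1=3nAL=L^{4/3}.$$
Put $m=R^{-E}$ and $\mu=T(R^A)-T(R^{AL})=A^{-\gamma}(1-L^{-\gamma})T$. Take $\gamma_0$ so small that
$$\mu\le T/20,\qquad\tfrac54(1-C_1^{-\gamma})T\le1.8\,\mu. \tag{12}$$
This is possible because $\frac54(1-C_1^{-\gamma})T/\mu\to\frac53$ as $\gamma\to0$. Below, $o(1)$ refers to $R\to\infty$, uniformly in $\lambda\le R$.

*Cells.* The slack $\sigma=h_1^2-|u|^2$ has Lipschitz constant at most $4R$. Its integral over $|x|\le\lambda R$ is at least $(\frac14-o(1))T$. Cover this ball by a grid of side $d=R^{-2n-3}$, and keep the cubes whose center $y$ satisfies $\sigma(y)\ge R^{-2n-1}$. The other cubes carry total slack $O(1/R)$.

On a retained cube put $s^2=\sigma(y)/2$. By (6) there is a unimodular $\omega$ with $|u+\omega t|\le h_1$ on the cube for $|t|\le s$. Moreover $s^2d^n\ge mR/2$ and $\sum s^2d^n\ge T/9$.

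Packing each retained cube with cubes of volume $4m/s^2$ therefore gives at least $T/40m$ disjoint cells. Their sides are at least $R^{-E}$.

*Bands.* Let $\Omega=\{\lambda R^A<|\xi|<\lambda R^{AL}\}$, so that $\int_\Omega h_2^2=(1+o(1))\mu$. Up to a fraction $o(1)$ of its energy, divide $\Omega\cap\{\xi_1>0\}$ into dyadic cubes of side comparable to $|\xi|/R$.

On each such cube and its reflection, $h_2^2=(1+o(1))H$ for a constant $H$ depending on the cube. Each cube carries energy at least $mR$. Pack it with bands of volume $m/(0.95H)$.

The total number $M$ of bands satisfies $2mM=(0.95+o(1))\mu$, so $M\le R^E$. Their sides are at least $R^{A-E}$. By (12), each band can be given its own cell, and every resulting pair has $N\ge R^{A-2E}=R^{E+2}$.

*The increment.* Fix a profile with $\|a\|^2=0.99$, and put $u_1=\sqrt m\sum\omega_j\Gamma_j$. Then $u_1=0$ on $\Omega$ and $|u+u_1|\le h_1$. By (5) and (10), the errors in the transforms of the $2M$ chirps add up to at most $CMR^{-E-2}h_2\le h_2/R$. Hence
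$$|\hat u_1|\le0.98\,h_2\ \text{ on }\Omega,\qquad|\hat u_1|\le h_2/R\ \text{ off }\Omega,\qquad\|u_1\|^2\ge0.93\,\mu.$$

Apply the same construction to $\hat u$, with the planes exchanged. It gives $u_2$ such that $\hat u_2=0$ on $\Omega$, $|\hat u+\hat u_2|\le h_2$, and
$$|u_2|\le0.98\,h_1\ \text{ on }\Omega,\qquad|u_2|\le h_1/R\ \text{ off }\Omega,\qquad\|u_2\|^2\ge0.93\,\mu.$$
By (11), we also have $|u|\le h_1/R$ and $|\hat u|\le h_2/R$ on $\Omega$.

Put $v=(u+u_1+u_2)/(1+1/R)$. Considering $\Omega$ and its complement separately, we find $|v|\le h_1$ and $|\hat v|\le h_2$. In the same way, $|\langle u_2,u\rangle|$ and $|\langle\hat u_1,\hat u+\hat u_2\rangle|$ are at most $1/R$. Since $1/R=o(\mu)$, inequality (12) gives
$$1-\|v\|^2\le\tfrac54T-1.8\,\mu\le\tfrac54T(R^{C_1}).$$

Finally, all cells lie in $|x|\le2R^2$ and all bands in $|\xi|\le R^{AL+1}$. The formula for a chirp, together with (4) and (5), bounds the quantities in (11) for $v$ by $CR^{E+n(AL+1)}\le R^{C_1}$. For $\nabla\hat u_1$ one uses $|\nabla\hat u_1|\le2\pi\int|x||u_1|$, and similarly for $\nabla u_2$. □

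*Proof of Theorem 5.1.* The two lemmas give functions $u_j$ with $|u_j|\le h_1$, $|\hat u_j|\le h_2$ and $\|u_j\|\to1$. A bounded subset of $L^2$ is precompact if its elements and their Fourier transforms have uniformly small $L^2$ tails [14]. So a subsequence converges. Its limit has norm $1$ and satisfies both inequalities, which must then be equalities. □

Each step raises $R$ to a power while reducing the missing energy only by a constant factor. This is why the tails must be logarithmic. We have not been able to prove Theorem 5.1 for power-law tails.

## A. Appendix: two Fourier estimates

**LEMMA A.1.** *Formula (4) holds for every $a\in\mathcal S$. If $a$ is a profile, then (5) holds, and $a_N$ is negligible as $N\to\infty$ outside any fixed neighborhood of $\operatorname{supp}a$.*

*Proof.* Substitute $x=y+\ell t$ and $z=(\xi-\zeta)/k$, and complete the square:
$$\hat\alpha(\xi)=\ell^{n/2}e^{-2\pi iy\cdot\xi-i\pi N|z|^2}\int a(t)e^{i\pi N|t-z|^2}dt.$$
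The transform of $e^{i\pi N|t|^2}$ is $N^{-n/2}e^{i\pi n/4}e^{-i\pi|s|^2/N}$. So the integral equals $N^{-n/2}e^{i\pi n/4}a_N(z)$, which proves (4).

The derivatives of order at most $n$ of $(e^{-i\pi|s|^2/N}-1)\hat a(s)$ are bounded by $CN^{-1}\|a\|_{C^{2n+3}}\langle s\rangle^{-n-1}$. Fourier inversion gives (5).

If $z$ lies outside a fixed neighborhood of $\operatorname{supp}a$, then $|t-z|\ge c\langle z\rangle$ in the integral above. Each integration by parts gains a factor $(N\langle z\rangle)^{-1}$. The same argument applies to $\partial^\kappa a_N=(\partial^\kappa a)_N$. □

The next lemma is a smooth version of the uncertainty principle for sets of small measure; compare Donoho and Stark [5].

**LEMMA A.2.** *Let $\chi_1,\chi_2$ be smooth functions depending on $\tau$, with values in $[0,1]$. Suppose that their supports lie in a ball of radius $C\tau$ about the origin and have measure at most $\frac12$. Suppose also that each of their derivatives is bounded by a power of $\tau$.*

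*Let $v\in\mathcal S$ depend on $\tau$, with $\chi_1v$ and $\chi_2\hat v$ negligible. Then there is a negligible $r$ such that $r=v$ where $\chi_1=1$, and $\hat r=\hat v$ where $\chi_2=1$.*

*Proof.* Let $E_i=\operatorname{supp}\chi_i$. We solve
$$r_1=\chi_1(v-r_2),\qquad\hat r_2=\chi_2(\hat v-\hat r_1) \tag{13}$$
for $(r_1,\hat r_2)\in L^2(E_1)\times L^2(E_2)$. We have
$$\|\chi_2\hat r_1\|\le|E_2|^{1/2}\|r_1\|_{L^1}\le\tfrac12\|r_1\|,$$
and likewise $\|\chi_1r_2\|\le\frac12\|r_2\|$. The contraction principle gives a solution with
$$\|r_1\|+\|r_2\|\le2\big(\|\chi_1v\|+\|\chi_2\hat v\|\big)=O(\tau^{-j})\quad\text{for every }j.$$

The functions $r_1$ and $\hat r_2$ are supported in a ball of radius $C\tau$. So every derivative of $\hat r_1$ and of $r_2$ is uniformly $O(\tau^{-j})$ for every $j$. Equations (13) then show that $r_1$ and $\hat r_2$ are negligible. The function $r=r_1+r_2$ has the required properties. □
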